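# When do model calibration weights exist for several external regressions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model calibration reweights an internal sample so that it reproduces regression coefficients reported by external sources. We ask for which missing patterns such weights exist. For linear working models and almost every population covariance, the probability of existence tends to one or to zero, and the pattern alone decides which. The second case occurs even when all sources are very large samples from the target population. Our main result is that the limit is one whenever any two of the $K$ sources differ in at least $K-2$ covariates. This bound is best possible for every odd $K\ge5$. If any two sources differ in at least $2K-3$ covariates, then almost every list of coefficients is compatible with some population, and this bound is best possible for every $K\ge3$. We also give an exact algebraic criterion for arbitrary patterns, classify two families of patterns completely, and show how to repair the method when it fails.

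## 1 Introduction

External studies often release only the coefficients of a regression on the covariates they measured. Chatterjee et al. (2016) used such coefficients as constraints on a parametric likelihood. Wang, Kim and Kim (2023), building on Wu and Sitter (2001), used them as calibration constraints on survey weights. In their Section 5, each external source contributes its own working model, and a single set of weights must reproduce all the reported fits. They state that the asymptotic theory for one source carries over to this setting.

This paper examines whether those weights exist. Regressions on different covariates estimate different parameters, so there is no obvious consistency requirement between two reports. Nevertheless, four or more reports can be tied together by a polynomial identity. Every reweighted sample satisfies the identity, whereas independently estimated reports violate it.

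Three lines of work are related. Kundu, Tang and Chatterjee (2019), Zhang et al. (2020) and Hu et al. (2022) combine several reports while allowing for their sampling errors. They do not match the reports exactly, so the existence question does not arise for them. Tsao (2004) and Grendár and Judge (2009) study the nonexistence of empirical likelihood weights in finite samples, whereas the failure considered here persists at every sample size. The closest work concerns compatibility of marginal distributions (Vorob'ev, 1962; Berrett and Samworth, 2023) and of marginal covariance matrices (Grone et al., 1984; Bordino and Berrett, 2024). There each source supplies a whole marginal distribution or covariance matrix, which its regression coefficients do not determine. Particular relations between subset regressions are classical (Cochran, 1938; Leamer and Chamberlain, 1976). We know of no earlier result that says which families of subset regressions can vary independently.

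The contributions are the following. First, we reduce the question to a condition on $K\times K$ matrices that involves only the slopes, and we derive a zero–one law. Second, we find how different the sources must be from one another to guarantee existence, with no other assumption on the pattern. Third, we give necessary and sufficient counting conditions when the sources overlap very much or very little. Finally, we show that deleting a computable number of equations restores existence for every pattern.

Section 2 fixes notation and Section 3 gives the criterion. Section 4 contains the main results. Section 5 discusses consequences for estimation, Section 6 works through an example, and Section 7 concludes. Proofs are in the Appendix.

## 2 Basic Setup

The internal sample $\mathcal S_1$ has size $n$, design weights $d_i>0$ and observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$. There are $K\ge2$ external sources. Source $k$ observes $y$ and the covariates in $J_k\subseteq\{1,\dots,p\}$. The sets $J_k$ are distinct, since reports on the same model can be pooled beforehand. We call $\mathcal J=(J_1,\dots,J_K)$ the *pattern*, and write $\mathbb R^{J}$ for the vectors in $\mathbb R^p$ that vanish outside $J$.

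Source $k$ fits a linear working model with intercept $b_k$ and slope vector $a_k\in\mathbb R^{J_k}$. The model need not be correct. The list $\alpha=(b_k,a_k)_{k\le K}$ has $q=K+\sum_k|J_k|$ entries. Let $U(\alpha;x,y)$ be the $q$-vector formed by stacking
$$
(y-b_k-a_k^\top x)\,(1,x_{J_k}^\top)^\top,\qquad k=1,\dots,K.
$$
Given reports $\hat\alpha$, the method of Wang, Kim and Kim (2023) maximizes $\sum_{i\in\mathcal S_1}d_i\log w_i$ subject to
$$
w_i>0,\qquad \sum_{i\in\mathcal S_1}w_i=1,\qquad \sum_{i\in\mathcal S_1}w_iU(\hat\alpha;x_i,y_i)=0. \tag{1}
$$
The full regression is then fitted with these weights. A maximizer exists exactly when (1) has a solution.

Let $\theta=(\mu,\nu,\Sigma,c)$ collect the moments $E(x)$, $E(y)$, $\mathrm{Var}(x)$ and $\mathrm{Cov}(x,y)$. It ranges over the open set $\Theta$ on which $\Sigma$ is positive definite. The population coefficients are determined by
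$$
(\Sigma a_k-c)_j=0\quad(j\in J_k),\qquad b_k=\nu-a_k^\top\mu. \tag{2}
$$
This defines a rational map $\alpha=\Phi(\theta)$. A list is *compatible* if it belongs to $\Phi(\Theta)$.

We call $\theta$ *regular* if the Jacobian of $\Phi$ at $\theta$ has rank $q$. Write $q-\delta$ for the largest rank of the Jacobian on $\Theta$. Because $\Phi$ is rational, this rank is attained at almost every $\theta$. We call $\delta$ the *defect* of the pattern, and call the pattern *free* if $\delta=0$. By Sard's theorem and the implicit function theorem, a pattern is free if and only if the compatible lists contain a nonempty open set.

## 3 Proposed Approach

Our approach is to eliminate the unknown moments and work with matrices indexed by the sources. An *obstruction* for slopes $a=(a_1,\dots,a_K)$ is a nonzero real $K\times K$ matrix $A$ such that
$$
A\mathbf 1=A^\top\mathbf 1=0,\qquad A+A^\top\succeq0,\qquad \sum_{l=1}^KA_{kl}a_{lj}=0\ \text{ whenever } j\notin J_k. \tag{3}
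$$
Here $\succeq0$ means positive semidefinite. The last condition has one equation for each empty cell in the table of sources by covariates.

**Theorem 1.** *A list $\alpha$ equals $\Phi(\theta)$ for some regular $\theta$ if and only if its slopes have no obstruction. Hence a pattern is free if and only if some choice of slopes $a_k\in\mathbb R^{J_k}$ has no obstruction.*

**Corollary 1.** *Suppose that the pattern is free. For every set $G$ of at least two sources, the union $J_G=\bigcup_{k\in G}J_k$ satisfies*
$$
|J_G|\ge|G|-1\qquad\text{and}\qquad \sum_{k\in G}|J_G\setminus J_k|>\binom{|G|-1}{2}. \tag{4}
$$

Both results are proved in Appendix A. The second inequality in (4) shows that nearly complete sources are hard to combine. If each source lacks at most $h$ covariates, a free pattern has at most $2h+2$ sources, however large $p$ is.

**Remark 1.** Covariates observed by all sources, or by none, play no part in (3), so they do not affect freeness. Also, a pattern is free if each source after the first has a covariate that no earlier source has. To see this, take all slopes nonzero. The new covariate of the last source forces the last column of $A$ to vanish. Semidefiniteness then forces the last row to vanish, and we continue by induction. This covers monotone patterns and the two-source example of Wang, Kim and Kim (2023).

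## 4 Theoretical properties

### 4.1 A zero–one law

The pattern is fixed and $n\to\infty$. We use the following conditions.

- **C1.** The design-weighted empirical distribution of $\mathcal S_1$ converges weakly, in probability, to a distribution $P_0$ with finite second moments and moment vector $\theta_0$. No nonzero polynomial of degree at most two vanishes on the support of $P_0$.
- **C2.** $\hat\alpha\to\alpha_0=\Phi(\theta_0)$ in probability.
- **C3.** For some nonrandom vectors $\alpha_n$ and invertible matrices $\Gamma_n$, the vector $\Gamma_n(\hat\alpha-\alpha_n)$ converges in distribution to a law with a Lebesgue density.

C1 is design consistency together with a support condition that holds whenever $P_0$ has a density. C2 says that the sources describe the target population. C3 holds for independent, asymptotically normal reports. Their rates may differ and may be arbitrarily faster than $n^{-1/2}$. We do not assume that $\hat\alpha$ is independent of $\mathcal S_1$, so it may also be a benchmark that pools internal and external estimates.

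**Theorem 2.**

*(a) Suppose that the pattern is free and that C1 and C2 hold. If $\theta_0$ is regular, as almost every $\theta_0$ is, then the probability that (1) has a solution tends to one.*

*(b) Suppose that the pattern is not free. Under C1 and C3, the probability that (1) has a solution tends to zero. If $\hat\alpha$ has a density and the internal design matrix has full column rank almost surely, this probability equals zero.*

The proof is in Appendix B. The identity behind part (b) also holds for weights of either sign, provided the weighted working regressions are well defined. Changing the calibration distance therefore does not help.

### 4.2 How different the sources must be

Let $\Delta_{kl}=|J_k\setminus J_l|+|J_l\setminus J_k|$ be the number of covariates in which sources $k$ and $l$ differ, and let $\Delta=\min_{k\ne l}\Delta_{kl}$. The following is our main result.

**Theorem 3.**

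*(a) If $\Delta\ge K-2$, the pattern is free.*

*(b) If $\Delta\ge2K-3$, almost every list $\alpha\in\mathbb R^q$ is compatible.*

*(c) For $K=4$ and for every odd $K\ge5$, some pattern with $\Delta=K-3$ is not free. For every $K\ge3$, some pattern with $\Delta=2K-4$ has a nonempty open set of incompatible lists.*

The proof is in Appendix C. For example, suppose that any two sources differ in at least $2h$ covariates. Then up to $h+1$ reports almost never contradict one another, however biased they are. Up to $2h+2$ reports can be matched exactly, at almost every population, once they are accurate enough. Neither number can be increased, for any $h\ge1$. Part (a) also shows that every pattern with three sources is free.

### 4.3 Two complete classifications

At the two extremes of overlap, the necessary conditions (4) are also sufficient.

**Theorem 4.** *Delete the covariates observed by all sources or by none.*

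*(a) Suppose that each remaining covariate is missing from exactly one source. Let source $k$ lack $m_k$ of them, with $m_1\le\dots\le m_K$. The pattern is free if and only if*
$$
m_1+\dots+m_f>\binom{f-1}{2},\qquad f=2,\dots,K.
$$

*(b) Suppose that any two sources share at most one remaining covariate. The pattern is free if and only if $|J_G|\ge|G|-1$ for every set $G$ of sources.*

The proof is in Appendix D.

**Remark 2.** The conditions (4) are not sufficient in general. Take two groups of seven sources and sixteen disjoint blocks of three covariates. Each source lacks a block of its own, and each group lacks one further block. Then (4) holds. The skew-symmetric matrices with zero row sums form a space of dimension $\binom{13}{2}=78$. In (3), the individual blocks impose at most $42$ conditions. The two group blocks require a $7\times7$ submatrix to annihilate three vectors on each side, which is at most $49-16=33$ conditions. Since $75<78$, every choice of slopes has an obstruction.

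## 5 Consequences for multiple data integration

When the pattern is not free, the components of $U(\alpha_0;\cdot)$ are linearly dependent, by Lemma A1 below. Thus the nonsingularity condition C2e of Wang, Kim and Kim (2023) fails at every population. A remedy is to keep a maximal independent set of equations.

Let $U_1$ be the least squares estimating function of the full regression, evaluated at its population coefficient.

**Corollary 2.** *Suppose that C1 and C2 hold. For almost every $\theta_0$, the following statements are true.*

*(a) There is a subvector $U^\circ$ of $U$ with $q-\delta$ components that are linearly independent at $\alpha_0$. With $U^\circ$ in place of $U$, the system (1) has a solution with probability tending to one. If $\hat\alpha=\Phi(\theta)$ with $\theta$ near $\theta_0$, as for census reports, the retained equations imply the deleted ones.*

*(b) Suppose that $P_0$ has finite fourth moments and that no source observes all covariates. Let $\delta^+$ be the defect after a source observing all covariates is added. The residual of $U_1$ after linear projection on $U^\circ(\alpha_0;\cdot)$ has a covariance matrix of rank $p+1-(\delta^+-\delta)$.*

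Up to an invertible change of coordinates, the matrix in (b) is the asymptotic covariance found by Wang, Kim and Kim (2023) for simple random sampling with known benchmarks. It can therefore be singular even for a free pattern.

The failure in Theorem 2(b) does not occur for the usual nonlinear links.

**Proposition 1.** *Replace $b_k+a_k^\top x$ in $U$ by $\psi(b_k+a_k^\top x)$, where $\psi$ is real analytic on $\mathbb R$ and is not a polynomial. Assume the weak convergence in C1, and suppose that the support of $P_0$ contains $O\times\{y_0,y_1\}$, with $O$ nonempty and open and $y_0\ne y_1$. Suppose that $\hat\alpha$ converges in probability to a root of $E_{P_0}U=0$ whose slope vectors are nonzero and pairwise nonproportional. Then, for every pattern, (1) has a solution with probability tending to one.*

This covers logistic, probit and log-linear working models. Both results are proved in Appendix E.

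## 6 An example

Table 1 shows an internal sample and four sources, each of which observes only part of the covariates.

**Table 1.** A pattern that is not free.

| Sample | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $y$ |
|---|---|---|---|---|---|
| Internal | ✓ | ✓ | ✓ | ✓ | ✓ |
| Source 1 | | ✓ | ✓ | | ✓ |
| Source 2 | ✓ | | ✓ | | ✓ |
| Source 3 | ✓ | ✓ | | | ✓ |
| Source 4 | ✓ | ✓ | ✓ | | ✓ |

Any three of these sources form a free pattern, but the four together violate (4). The hidden identity can be written down. Let $\Omega$ be the inverse covariance matrix of $(x_1,x_2,x_3)$, and put $e_{kj}=a_{kj}-a_{4j}$ for distinct $k,j\le3$. The formula of Cochran (1938) gives $e_{kj}=-a_{4k}\Omega_{kj}/\Omega_{kk}$. Since $\Omega$ is symmetric,
$$
e_{12}e_{23}e_{31}=e_{21}e_{32}e_{13}.
$$
Reports that miss this identity by any amount admit no calibration weights.

Now suppose that sources 1, 2 and 3 also observe $x_4$. Then $\Delta=2=K-2$, so the pattern is free. If a complete source were added, there would be $16$ slopes. They depend on the $14$ entries of $(\Sigma,c)$ only up to a common scale, so $\delta^+\ge3$. By Corollary 2, the $5\times5$ asymptotic covariance matrix of the calibrated estimator then has rank at most two.

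## 7 Conclusion

For linear working models, the existence of calibration weights is generically a property of the missing pattern. It can be checked before any data are seen, by evaluating the rank of the Jacobian of $\Phi$ at a random point. It is guaranteed when any two sources differ in at least $K-2$ covariates.

Two questions are left open. For even $K\ge6$, the best bound in Theorem 3(a) is either $K-2$ or $K-3$, and we have not determined which. We also have no purely combinatorial description of all free patterns, and Remark 2 shows that one would need more than the counts (4).

# Appendix

For vectors $a_1,\dots,a_K$, let $D_a$ be the matrix with columns $a_k-a_K$, $k<K$. The vectors are affinely independent exactly when $D_a$ has full column rank. If $A$ has zero row and column sums, then for any vectors $g_1,\dots,g_K$,
$$
\tau(A,a,g):=\sum_{k,l}A_{kl}\,g_k^\top a_l=\sum_{k,l<K}A_{kl}(D_g^\top D_a)_{kl}. \tag{A.1}
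$$
When the slopes come from (2), we put $g_k=\Sigma a_k-c$. Then $g_k$ vanishes on $J_k$, and $D_g^\top D_a=D_a^\top\Sigma D_a$.

## A Proof of Theorem 1 and Corollary 1

**Lemma A1.** *Let $\alpha=\Phi(\theta)$. The rank of the Jacobian at $\theta$ equals the dimension of the span of the polynomials in $U(\alpha;\cdot)$. It equals $q$ if and only if the slopes are affinely independent and have no skew-symmetric obstruction.*

*Proof.* Use the raw moments of $x$, $y$, $xx^\top$ and $xy$ as coordinates on $\Theta$, and differentiate the identity $E_\theta U\{\Phi(\theta);x,y\}=0$. This shows that the Jacobian, multiplied by a block-diagonal positive definite matrix, equals the matrix of nonconstant coefficients of $U(\alpha;\cdot)$. A constant linear combination of the components has mean zero, so it is the zero polynomial. This proves the first claim.

For the second, translate $x$ and $y$ so that $\mu=0$ and $\nu=0$. This acts invertibly on each block of $U$. The components become the linear forms $r_k=y-a_k^\top x$ and the quadratic forms $x_jr_k$, $j\in J_k$. The $r_k$ are linearly independent exactly when the slopes are affinely independent. Assume that they are, and consider a relation
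$$
\sum_k(v_k^\top x)\,r_k=0,\qquad v_k\in\mathbb R^{J_k}. \tag{A.2}
$$
Complete $r_1,\dots,r_K$ to a coordinate system and compare coefficients. We find that (A.2) holds exactly when $-v_k^\top x=\sum_lA_{kl}r_l$ for all $k$, with $A$ skew-symmetric. These equations say that $A\mathbf 1=0$ and $v_k=\sum_lA_{kl}a_l$. Thus nonzero relations correspond to skew-symmetric obstructions. ∎

*Proof of Theorem 1.* Let $\theta$ be regular, and suppose that $A$ is an obstruction. The vector $g_k$ vanishes on $J_k$ and $\sum_lA_{kl}a_l$ vanishes outside $J_k$, so $\tau(A,a,g)=0$. By Lemma A1, $D_a^\top\Sigma D_a$ is positive definite. By (A.1), it is orthogonal to the leading $(K-1)\times(K-1)$ block of $A+A^\top$, so this semidefinite block vanishes. The zero row sums give $A+A^\top=0$, which contradicts Lemma A1.

Conversely, suppose that there is no obstruction. The slopes are affinely independent, because an affine dependence $t$ would give the obstruction $tt^\top$. We now use the separation argument familiar from matrix completion; compare Bordino and Berrett (2024, Proposition 4).

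Let $\mathcal L$ be the space of symmetric $\Sigma$ for which some $c$ solves the slope equations in (2). Then $\Sigma\in\mathcal L$ exactly when $\sum_kv_k^\top\Sigma a_k=0$ for all $v_k\in\mathbb R^{J_k}$ with $\sum_kv_k=0$. Hence $\mathcal L^\perp$ consists of the matrices
$$
Q=VD_a^\top+D_aV^\top,\qquad V=(v_1,\dots,v_{K-1}),
$$
formed from such $v_k$. If $\mathcal L$ contains no positive definite matrix, then some such $Q$ is nonzero and positive semidefinite.

If $D_a^\top z=0$, then $z^\top Qz=0$. Hence $Qz=D_aV^\top z=0$, and so $V^\top z=0$. It follows that $V=D_aA_0^\top$ for a square matrix $A_0$, and $Q=D_a(A_0+A_0^\top)D_a^\top$. Put $T=(I_{K-1},-\mathbf 1)$ and $A=T^\top A_0T$. Then $A$ has zero row and column sums, $A+A^\top$ is nonzero and positive semidefinite, and $\sum_lA_{kl}a_l=v_k$. So $A$ is an obstruction, a contradiction.

Thus the slopes arise from a positive definite $\Sigma$. By affine independence, $(\mu,\nu)$ can be chosen to give the required intercepts. The resulting $\theta$ is regular by Lemma A1. ∎

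*Proof of Corollary 1.* A subfamily of a free pattern is free, so we may keep only the sources in $G$ and the covariates in $J_G$. Take a regular $\theta$. Affine independence gives the first inequality.

The skew-symmetric matrices with zero row sums form a space of dimension $\binom{|G|-1}{2}$. By Lemma A1, the functionals $A\mapsto\sum_lA_{kl}a_{lj}$, $j\notin J_k$, span its dual. By (A.1), their combination with coefficients $g_{kj}$ is zero. These coefficients are not all zero, since $D_g^\top D_a$ is positive definite. So the number of functionals exceeds the dimension. ∎

## B Proof of Theorem 2

(a) The origin is interior to the convex hull of the values of $U(\alpha_0;\cdot)$ on the support of $P_0$. Otherwise some $\lambda^\top U$ with $\lambda\ne0$ would be nonnegative on the support. Having mean zero, it would vanish there, contrary to C1 and Lemma A1.

Choose finitely many support points whose values already have the origin in the interior of their convex hull. This property survives small changes in the points and in $\alpha_0$. By C1 and C2, with probability tending to one, the sample contains a point near each of them and $\hat\alpha$ is near $\alpha_0$. The origin is then interior to the convex hull of the vectors $U(\hat\alpha;x_i,y_i)$, so it is a convex combination of all of them with positive weights.

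(b) The Jacobian has rank less than $q$ everywhere. By the Jacobian criterion, the $q$ rational components of $\Phi$ are algebraically dependent. So $H\circ\Phi=0$ for some nonzero polynomial $H$.

Suppose that the internal design matrix has full column rank and that $w$ solves (1). The weighted moments $\theta_w$ belong to $\Theta$, and $\hat\alpha=\Phi(\theta_w)$. Hence $H(\hat\alpha)=0$. This event has probability zero if $\hat\alpha$ has a density.

Under C1 the rank condition holds with probability tending to one. Under C3, let $\xi$ be the limit in distribution of $\xi_n=\Gamma_n(\hat\alpha-\alpha_n)$. Let $H_n(u)$ be $H(\alpha_n+\Gamma_n^{-1}u)$, rescaled so that its coefficient vector has norm one. Every subsequence has a further subsequence along which $H_n$ converges to a nonzero polynomial $H_\infty$. Along it, $H_n(\xi_n)$ converges in distribution to $H_\infty(\xi)$, and
$$
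\limsup\Pr\{H(\hat\alpha)=0\}\le\Pr\{H_\infty(\xi)=0\}=0.\qquad∎
$$

## C Proof of Theorem 3

We prove (a) for $K\ge3$, since the case $K=2$ follows from (b). By Lemma A1, we need population slopes that are affinely independent and have no skew-symmetric obstruction. Lemma A2 provides the first property, and Lemma A3 allows us to obtain the second by a perturbation. Write $N_j=\{k:j\in J_k\}$, and let $M_j$ be its complement.

**Lemma A2.** *If $3\Delta>2(K-2)$, then some $\theta\in\Theta$ has affinely independent slopes.*

*Proof.* Call a set $I$ of covariates *good* if the pattern $(J_k\cap I)_{k\le K}$ has, for some moments, slopes with two properties:

- $a_{kj}\ne0$ for all $k$ and all $j\in J_k\cap I$;
- the vectors $\mathbf 1$ and $(a_{1j},\dots,a_{Kj})^\top$, $j\in I$, are linearly independent.

The empty set is good. Take a maximal good set $I$, and let $W\subseteq\mathbb R^K$ be the span of these vectors. If $W=\mathbb R^K$, we finish by making all other covariates uncorrelated with $x_I$ and $y$. Suppose therefore that $|I|\le K-2$.

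Fix $j\notin I$, and let $\Pi_j$ be the coordinate projection onto $N_j$. Take $u\in W$ with no zero entry, and write $u_k=\gamma-\sigma^\top a_k$. Adjoin $x_j$ with variance one, covariance $\epsilon\sigma$ with $x_I$ and covariance $\epsilon\gamma$ with $y$. By block inversion, the old slopes change by $O(\epsilon^2)$, and the new slope is $\epsilon u_k+O(\epsilon^3)$ for $k\in N_j$. If $\Pi_ju\notin W$, a small $\epsilon$ would make $I\cup\{j\}$ good. Hence $\Pi_ju\in W$. Such vectors $u$ span $W$, because $\mathbf 1\in W$. So $\Pi_j$ preserves $W$, and therefore also $W^\perp$.

Choose a nonzero $t\in W^\perp$ with minimal support. Then $\Pi_jt\in\{0,t\}$ for every $j\notin I$, so the sources in the support of $t$ agree outside $I$. The support cannot have one element, since $t^\top\mathbf 1=0$. If it were $\{k,l\}$, then $a_k=a_l$. This would give $J_k\cap I=J_l\cap I$, and hence $J_k=J_l$.

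So there are three sources that differ only within $I$. Each covariate separates at most two of their three pairs. Therefore $3\Delta\le2|I|\le2(K-2)$, a contradiction. ∎

Let $\mathcal C$ be the space of complex skew-symmetric $K\times K$ matrices with zero row sums. Its dimension is $\omega=\binom{K-1}{2}$. For $A\in\mathcal C$, let $\rho_j(A)$ be the rank of the submatrix with rows $M_j$ and columns $N_j$. All dimensions below are complex dimensions. The next proof uses the double counting behind Shearer's inequality (Chung et al., 1986), with transcendence degree in place of entropy.

**Lemma A3.** *Suppose that $\Delta\ge K-2$. For any integers $\rho_1,\dots,\rho_p$, every irreducible component $\mathcal V$ of*
$$
\{A\in\mathcal C\setminus\{0\}:\rho_j(A)=\rho_j\text{ for all }j\}
$$
*satisfies $\dim\mathcal V\le\sum_j\rho_j-1$.*

*Proof.* Identify the edge $kl$ of the complete graph on the sources with the function $A_{kl}$ on $\mathcal V$, up to sign. The algebraically independent sets of edges form a matroid whose bases have size $\dim\mathcal V$. Let $C_j$ be the set of edges between $M_j$ and $N_j$. We claim that every basis $E$ satisfies
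$$
|E\cap C_j|\le(K-2)\rho_j. \tag{A.3}
$$
This is clear if $\rho_j=0$. Otherwise, the $|M_j|\times|N_j|$ matrices of rank at most $\rho_j$ form an irreducible variety of dimension $\rho_j(K-\rho_j)$, on which the sum of the entries is not identically zero. For $A\in\mathcal C$, the entries of this submatrix do sum to zero, by skew symmetry and $A\mathbf 1=0$. Therefore
$$
|E\cap C_j|\le\rho_j(K-\rho_j)-1=(K-2)\rho_j-(\rho_j-1)^2,
$$
which proves (A.3).

Next we find a basis for which one of the inequalities (A.3) is strict. The set $\mathcal V$ is invariant under nonzero scaling, so each entry is either identically zero or nonconstant on it. Choose a row $k$ that is not identically zero. Its nonconstant entries sum to zero, so they contain a minimal dependent set. That set has at least two edges, say $kl$ and $kl'$. Hence there is a basis containing $kl$ but not $kl'$ that remains a basis when $kl$ is exchanged for $kl'$.

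Choose $j$ in exactly one of $J_l$ and $J_{l'}$. Then $C_j$ contains exactly one of the two edges, so the two bases meet $C_j$ in different numbers of edges. For one of them, say $E$, the inequality (A.3) is strict at this $j$. Each edge $e$ lies in exactly $\Delta_e$ of the sets $C_j$, so
$$
(K-2)\dim\mathcal V\le\sum_{e\in E}\Delta_e=\sum_j|E\cap C_j|<(K-2)\sum_j\rho_j.\qquad∎
$$

*Proof of Theorem 3(a).* Let $X=\prod_k\mathbb C^{J_k}$ and $Y=\prod_k\mathbb C^{J_k^c}$, so that $\dim X+\dim Y=Kp$. We treat $a\in X$ and $g\in Y$ as independent variables, and transposes are taken without conjugation. Define
$$
\mathcal C(a)=\{A\in\mathcal C:\tau(A,a,g)=0\text{ for all }g\in Y\},
$$
$$
Z=\{(a,g)\in X\times Y:\tau(A,a,g)=0\text{ for all }A\in\mathcal C\}.
$$
The space $\mathcal C(a)$ consists of the skew-symmetric solutions of the equations in (3). By (A.1), $Z$ is the set on which $D_g^\top D_a$ is symmetric.

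*Step 1: pairs with $\mathcal C(a)=0$ are dense in $Z$.* We count the zeros of the trilinear form $\tau$ in two ways, as in Kopparty, Moshkovitz and Zuiddam (2020). For fixed $A$, the condition $A\in\mathcal C(a)$ defines a subspace of $X$ of codimension $\sum_j\rho_j(A)$. By Lemma A3, the pairs $(a,A)$ with $0\ne A\in\mathcal C(a)$ form a set of dimension at most $\dim X-1$.

For $\kappa\ge1$, the set of $a$ with $\dim\mathcal C(a)=\kappa$ therefore has dimension at most $\dim X-1-\kappa$. Over each such $a$, the fibre of $Z$ has dimension $\dim Y-\omega+\kappa$. So the closed subset of $Z$ on which $\mathcal C(a)\ne0$ has dimension at most $Kp-\omega-1$.

On the other hand, $Z$ is defined by $\omega$ equations, so each of its irreducible components has dimension at least $Kp-\omega$. The complement of that closed subset is thus dense in $Z$, in the Zariski topology and hence in the Euclidean topology.

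*Step 2: nearby points of $Z$ come from moments.* Lemma A2 gives real moments $(\Sigma^0,c^0)$ with affinely independent slopes. The associated pair $(a^0,g^0)$ lies in $Z$. Choose $(a,g)\in Z$ close to it with $\mathcal C(a)=0$. Put
$$
L=(D_a^\top D_a)^{-1}D_a^\top,\qquad B=D_g-\Sigma^0D_a,
$$
$$
\Sigma=\Sigma^0+BL+L^\top B^\top-L^\top D_a^\top BL,\qquad c=\Sigma a_K-g_K.
$$
Because $D_a^\top B$ is symmetric, $\Sigma$ is symmetric and $\Sigma D_a=D_g$. Hence $g_k=\Sigma a_k-c$ for every $k$. Also $\Sigma$ is close to $\Sigma^0$, so its principal submatrices are invertible. Thus $a$ is the solution of (2) at the complex point $(\Sigma,c)$.

*Step 3: return to real moments.* At this point, one minor witnesses $\mathcal C(a)=0$ and another witnesses the full rank of $D_a$. Their product is a rational function of $(\Sigma,c)$ that is not identically zero. It is therefore nonzero at some real point with $\Sigma$ positive definite. That point is regular by Lemma A1. ∎

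*Proof of Theorem 3(b).* Order the sources so that $|J_1|\le\dots\le|J_K|$. For $l>k$ we have $|J_l\setminus J_k|\ge\lceil\Delta/2\rceil\ge K-1$. For each $k$, the sets $J_l\setminus J_k$, $l>k$, therefore have distinct representatives. So for almost every $a$ and all $k$, the restrictions of $a_{k+1},\dots,a_K$ to $J_k^c$ are linearly independent.

Let $A$ satisfy (3), and suppose that its first $k-1$ rows and columns vanish. The last condition in (3) gives $A_{kl}=0$ for $l>k$, and the row sum gives $A_{kk}=0$. Semidefiniteness then forces column $k$ to vanish. By induction $A=0$, and Theorem 1 applies. ∎

*Proof of Theorem 3(c).* Table 1 settles the case $K=4$. For the other claims, take $K$ disjoint blocks of $h$ covariates and let source $k$ lack block $k$, so that $\Delta=2h$. If $K\ge2h+3$, then $Kh<\binom{K-1}{2}$ and the pattern violates (4). Taking $K=2h+3$ proves the first claim. Taking $K=2h+4$ shows that $\Delta=K-4$ does not suffice for even $K\ge6$.

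Now take $h=K-2$. For each $k$, require the block-$k$ parts of the $K-1$ vectors $a_l$, $l\ne k$, to be the vertices of a simplex with the origin in its interior. This defines a nonempty open set of lists. For each $k$, some convex combination $\bar a_k$ of the $a_l$, $l\ne k$, with positive coefficients, lies in $\mathbb R^{J_k}$.

If such a list were compatible, $a_k$ would minimize the strictly convex function $\Lambda(u)=u^\top\Sigma u-2c^\top u$ over $\mathbb R^{J_k}$. Then $\Lambda(a_k)\le\Lambda(\bar a_k)<\max_l\Lambda(a_l)$ for every $k$, which is impossible. ∎

## D Proof of Theorem 4

Necessity follows from Remark 1 and Corollary 1. We prove sufficiency.

(a) We first partition the edges of the complete graph on the sources into two forests $T_1,T_2$ and sets $E_k$, one for each $k$ with $m_k\ge1$. The set $E_k$ is to consist of at most $m_k-1$ edges at $k$. We use the matroid partition theorem (Edmonds and Fulkerson, 1965): a set can be partitioned into independent sets of given matroids if and only if no subset has size greater than the sum of its ranks.

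Suppose that $m_1\ge1$, and consider a minimal violating set of edges. It is connected, since size and ranks add over components. Each vertex $k$ that it touches has degree at least $m_k$, since otherwise deleting the edges at $k$ would leave a violating set. If it touches $f$ vertices, then
$$
\binom f2>2(f-1)+\sum(m_k-1),
$$
where the sum is over these vertices. This says that $\sum m_k\le\binom{f-1}{2}$, contrary to the hypothesis.

If $m_1=0$, then $m_2\ge1$. Let $T_2$ be the star at vertex 1, and repeat the argument on the other vertices with a single forest. A violation gives $f$ vertices with $\sum m_k\le\binom f2$. This contradicts the hypothesis for these sources together with source 1.

Let $R$ be the adjacency matrix of $T_1$ plus $K$ times the identity, with $R_{11}$ reset to zero if $m_1=0$. By diagonal dominance, $R$ is positive definite on $\mathbf 1^\perp$ in both cases. For each $k$ with $m_k\ge1$, assign slopes to the covariates missing from source $k$ as follows. One covariate $j$ receives $a_{lj}=R_{kl}-R_{kk}$ for all $l$. For each edge $kl\in E_k$, another covariate receives slope one in source $l$. All remaining slopes are zero.

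If $A$ satisfies (3), then $\sum_lA_{kl}R_{kl}=0$ for every $k$. Summing gives $\mathrm{tr}\{(A+A^\top)R\}=0$, so $A$ is skew-symmetric. The same equations now read $\sum_{l:kl\in T_1}A_{kl}=0$. Removing leaves one at a time shows that $A$ vanishes on $T_1$. It vanishes on each $E_k$ by construction. Finally, $A\mathbf 1=0$ and removal of leaves show that it vanishes on $T_2$. So there is no obstruction.

(b) Choose $(\Sigma,c)$ so that, for each $j$, the slopes $a_{kj}$ with $j\in J_k$ are nonzero and distinct. Almost every choice works, since each requirement is the nonvanishing of a rational function that is not identically zero. For instance, let $j\in J_k\cap J_l$ and $i\in J_k\setminus J_l$. Take $y=x_i+x_j$, and let $\Sigma$ be the identity except that $\Sigma_{ij}=\Sigma_{ji}=1/2$. Then $a_{kj}=1$ and $a_{lj}=3/2$.

Consider a relation (A.2), and suppose that $G=\{k:v_k\ne0\}$ is nonempty. For distinct $i,j\in J_k$, the monomial $x_ix_j$ occurs only in the $k$th term, so $v_{ki}/a_{ki}=-v_{kj}/a_{kj}$. Hence every $k\in G$ has $|J_k|\le2$ and $v_{kj}\ne0$ for all $j\in J_k$.

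The monomials $x_jy$ and $x_j^2$ give $\sum_kv_{kj}=\sum_kv_{kj}a_{kj}=0$. Each $j\in J_G$ therefore belongs to at least three sources of $G$. It follows that $3|J_G|\le2|G|\le2|J_G|+2$, so $|J_G|\le2$. But then an element of $J_G$ lies in at most two subsets of $J_G$, a contradiction.

Thus the left sides of the slope equations in (2) are linearly independent functions of $(\Sigma,c)$. Differentiating (2) shows that the map from $(\Sigma,c)$ to the slopes has a surjective derivative, so its image contains an open set.

By Hall's theorem, the sets $J_k\cup\{0\}$ have distinct representatives. Generic vectors with these supports are therefore linearly independent. After rescaling their zeroth coordinates to one, this says that almost all slopes are affinely independent. For such slopes every choice of intercepts is attainable. So $\Phi(\Theta)$ contains an open set. ∎

## E Proof of Corollary 2 and Proposition 1

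*Proof of Corollary 2.* Take $\theta_0$ at which the Jacobian has maximal rank, for the enlarged pattern as well in part (b). Lemma A1 gives $U^\circ$, and the proof of Theorem 2(a) applies to it unchanged. For $\theta$ near $\theta_0$, its components remain independent at $\Phi(\theta)$. The span of all components has dimension at most $q-\delta$, so they form a basis of it. This proves (a).

By C1, polynomials of degree at most two are independent in $L^2(P_0)$ exactly when they are independent as polynomials. By Lemma A1, the rank in (b) is therefore $(q+p+1-\delta^+)-(q-\delta)$. ∎

*Proof of Proposition 1.* By the proof of Theorem 2(a), it suffices to show that no nontrivial combination of the components vanishes on the support. Write $\eta_k=b_k+a_k^\top x$, and suppose that $\sum_k\ell_k(x)\{y-\psi(\eta_k)\}$ vanishes there, with each $\ell_k$ affine. Using the two values of $y$ and analyticity, we get $\sum_k\ell_k\psi(\eta_k)=0$ on $\mathbb R^p$.

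We isolate one term by the usual device for ridge functions (Diaconis and Shahshahani, 1984). Fix $k$. For each $l\ne k$, differentiate twice along a direction $u_l$ with $a_l^\top u_l=0$ and $a_k^\top u_l=1$. With $r=2K-2$, this leaves
$$
\ell_k\,\psi^{(r)}(\eta_k)+\gamma\,\psi^{(r-1)}(\eta_k)=0
$$
for a constant $\gamma$. Since $\psi^{(r)}$ is not identically zero, $\ell_k=\lambda(\eta_k)$ for an affine function $\lambda$. The identity then reads $(\lambda\psi)^{(r)}=0$. Unless $\lambda=0$, this makes $\psi$ a polynomial. Hence every $\ell_k$ is zero. ∎
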